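# Super-Resolution of Lattice and Birth–Death Generators from Discretely Observed Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a reversible continuous-time Markov chain jumps about $\tau$ times between observations, the matrix logarithm amplifies errors in its transition matrix by a factor exponential in $\tau$. We show that non-negativity of the rates can remove this exponential loss, with no knowledge of which rates vanish. For reversible nearest-neighbor discretizations of smooth, uniformly elliptic diffusions on a torus of any dimension, a bounded number of slow eigenmodes determines the generator among all generators. At a fixed sampling interval, the local condition number of the logarithm, restricted to generators, is then of exact order $\tau$. Every irreducible birth–death generator is determined by three eigenmodes, with polynomial stability under uniform ellipticity. In both uniformly elliptic classes, a convex program and the exact posterior under an unstructured prior recover the generator from a number of observations polynomial in the number of states. On the torus, the posterior result needs a non-aliasing condition, which holds when the prior is restricted to real spectra. Finally, for any fixed irreducible generator with distinct real eigenvalues, we find the exact exponential rate at which the required sample size grows with the sampling interval.

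## 1 Introduction

A continuous-time Markov chain (CTMC) with generator $L$, observed at interval $\Delta$, reveals only $P=\exp(\Delta L)$. Large models are often *stiff*: the number $\tau$ of jumps per sampling interval grows as the state space is refined. For a reversible chain, the smallest eigenvalue of $P$ is then at most $e^{-\tau}$, and most of the spectrum may lie below the sampling noise. It therefore appears that a stiff generator cannot be estimated from fewer than exponentially many observations.

Existing work on this problem concerns embeddability and identifiability (Kingman, 1962; Israel et al., 2001; Bauer et al., 2025), likelihood and Bayesian computation (Bladt and Sørensen, 2005), and spectral matching (Crommelin and Vanden-Eijnden, 2006, 2009). Our starting point is Tang, Astfalck and Dunson (2025). They parametrize $L$ by a real spectral decomposition, truncate their sampler to non-negative rates, and obtain $\sqrt n$ limits for a fixed number of states. Their limit for the eigenvalue $\lambda_k$ carries the factor $\exp(|\lambda_k|\Delta)$, in line with the difficulty above. Yet they obtain a sparse, plausible generator for a stiff 30-state example from $10^4$ observations. They also point out that an irreducible generator cannot have low rank. This raises the question of whether the few modes that the data resolve can determine all the others.

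Several related problems have been studied. A scalar diffusion is determined by its invariant law and one further eigenpair (Hansen et al., 1998; Gobet et al., 2004), and Nickl (2024) treats diffusions in higher dimension. There the dynamics are known to be local. Babecki et al. (2023) study weighted subgraphs of a given graph that share its first Laplacian eigenpairs, and Segarra et al. (2017) recover graphs from eigenvectors by convex programming. McGibbon and Pande (2015) recover the graph of a sparse generator numerically. Aznagulov (2026) finds an exact exponential sample cost for a different task, detecting irreversibility. We know of no earlier error bound for an unstructured generator estimate that is polynomial in $\tau$.

We prove such bounds for two classes of true generators: reversible lattice discretizations of smooth, uniformly elliptic diffusions, and uniformly elliptic birth–death chains. The competing generators may use any edge, have arbitrarily large rates and be irreversible. The mechanism is super-resolution by positivity, known for linear inverse problems (Donoho et al., 1992; Morgenshtern and Candès, 2016), from which we borrow the method of dual certificates. Here the forward map is nonlinear, and the certificates must be built from the eigenvectors of the chain itself.

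Theorem 1 shows that the local condition number for lattice diffusions is of order $\tau$ exactly, and gives a quantitative stability bound under a non-aliasing condition. Theorem 2 treats birth–death chains with no smoothness or aliasing condition. Theorem 3 converts these bounds into polynomial sample sizes. Theorem 4 shows, for any fixed irreducible generator with distinct real eigenvalues, that the cost of a long sampling interval is set by the last eigenmode needed to determine the generator. That mode need not be the fastest one.

Section 2 defines the model, Section 3 the inference procedures, and Section 4 states the results. Section 5 gives two examples and Section 6 concludes. All proofs are in Appendix B.

## 2 Modeling Stiff Continuous Time Markov Chains

### 2.1 Definition

Let $\mathcal G$ be the cone of generators on $m$ states, that is, matrices with non-negative off-diagonal entries and zero row sums. We observe a chain with irreducible generator $L_0$ in states $x_0,\dots,x_n$ at times $0,\Delta,\dots,n\Delta$. Put $P_0=\exp(\Delta L_0)$, and let $\mu$ be the invariant law. Conditionally on $x_0$, the log-likelihood is
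$$\ell(P)=\sum_{i=1}^n\log P(x_{i-1},x_i).$$
It is maximized over stochastic matrices by the empirical transition matrix $\hat P$, whose unvisited rows we take to be uniform. The *stiffness* is $\tau=\Delta\max_p|L_0(p,p)|$.

Write $\langle f,g\rangle=\sum_p\mu_pf(p)g(p)$. We use $\|\cdot\|$ for the associated vector and operator norms, and $A^*$ for the adjoint. The spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$, and $\|A\|_1=m^{-1}\sum_{p,q}|A(p,q)|$. For $L\in\mathcal G$ define
$$\operatorname{err}(L)=\frac{\|L-L_0\|_1}{\|L_0\|_1},\qquad \delta(L)=\|\exp(\Delta L)-P_0\|.$$
Thus $\operatorname{err}$ is the relative error in the individual rates, and $\delta$ is the discrepancy in the observable transition matrix.

### 2.2 Spectral decomposition of the generator

Suppose that $L_0=\sum_j\lambda_j\phi_j\psi_j^\top$, with real eigenvalues $0=\lambda_1>\lambda_2\ge\dots\ge\lambda_m$ and $\psi_i^\top\phi_j=\mathbb 1\{i=j\}$. If $\lambda_k>\lambda_{k+1}$ or $k=m$, let $\Pi_k=\sum_{j\le k}\phi_j\psi_j^\top$.

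For reversible $L_0$ we have $|\lambda_m|\Delta\ge\tau$. For any $s>0$, the matrix $L_0-s\phi_m\psi_m^\top$ has zero row sums, has real spectrum and satisfies detailed balance. Its exponential is within $e^{-\tau}$ of $P_0$. Any subexponential stability bound must therefore use the signs of the entries.

### 2.3 Determining rank

The *determining rank* $r(L_0)$ is the least $k$ such that $L=L_0$ is the only $L\in\mathcal G$ with
$$(L-L_0)\Pi_k=0=\Pi_k(L-L_0).$$
When $r=r(L_0)$ is small, the low-rank matrix $P_0\Pi_r$ determines a generator of rank $m-1$.

To see how this can happen, fix a state $p$. Suppose that some function $f$ in the range of $\Pi_k$ vanishes at $p$ and at its neighbors under $L_0$, and is positive elsewhere. If $L$ agrees with $L_0$ on $f$, then
$$\sum_qL(p,q)f(q)=(L_0f)(p)=0.$$
Every term is non-negative, so $L$ has no jump from $p$ that $L_0$ lacks. We call $f$ a certificate.

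### 2.4 Lattice and birth–death generators

In the following assumptions $\Delta=1$ and $\kappa\ge1$. Any other fixed $\Delta$ can be absorbed into the rates.

**(A1)** The states are the $m=N^d$ points of $(h\mathbb Z/\mathbb Z)^d$, where $h=1/N$. The only non-zero off-diagonal rates are
$$L_0(p,p\pm he_i)=N^2\,\frac{a_i(p\pm he_i/2)}{w(p)}.$$
The functions $w,a_1,\dots,a_d$ on $\mathbb R^d/\mathbb Z^d$ take values in $[\kappa^{-1},\kappa]$, and their derivatives up to order $2d+10$ are bounded by $\kappa$.

**(A2)** $L_0$ is a birth–death generator on $\{1,\dots,m\}$. Its invariant law satisfies $m\mu_p\in[\kappa^{-1},\kappa]$, and its conductances $a_p=\mu_pL_0(p,p+1)$ satisfy $a_p/m\in[\kappa^{-1},\kappa]$. In this case we put $N=m$ and $d=1$.

In both cases $L_0$ is reversible, $\mu_p\asymp1/m$, and $\tau\asymp\|L_0\|_1\asymp N^2$. Under (A1) or (A2), the constants $c,C>0$ depend only on $d$, $\kappa$ and the prior constants below, and $N$ is assumed to exceed such a constant.

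Under (A1) we also use a non-aliasing condition on a competitor $L$. Here $K$ is the constant in Theorem 1.

**(A3)** Either every eigenvalue of $L$ has imaginary part in $(-\pi,\pi)$, or the eigenvalues $\lambda_1,\dots,\lambda_K$ of $L_0$ are at least $m^{-1/2}$ apart.

The first alternative covers all real-spectrum generators, the class used by Tang et al. (2025). The second places no restriction on $L$.

## 3 Posterior inference

### 3.1 The prior and the exact posterior

The posterior $\mathbb P(\cdot\mid x_0,\dots,x_n)$ is proportional to $\exp\{\ell(e^{\Delta L})\}$ times the prior.

**(A4)** Under the prior, the $m(m-1)$ off-diagonal rates are independent, with densities at least $m^{-B}$ on $[0,m^3]$ for a constant $B$. The prior may then be conditioned on $L$ having real spectrum.

Independent exponential rates with mean $m^3$ are an example. Such a prior carries no information about sparsity, reversibility or the arrangement of the states.

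### 3.2 A confidence set and a convex program

Put $\varepsilon_n=m\sqrt{\log n/n}$ for $n\ge3$, and define
$$\mathcal S_n=\{L\in\mathcal G:\ \ell(e^{\Delta L})\ge\ell(\hat P)-(m^2+1)\log(n+1)\}.$$

For a point estimate when $\Delta=1$, we approximate $z\log z$ on $[0,1]$ by
$$q_n(z)=-(1-z)+\sum_{j=2}^{\lfloor1/\varepsilon_n\rfloor}\frac{(1-z)^j}{j(j-1)}.$$
Let $\hat L$ minimize
$$\Phi(L)=\|L\hat P-q_n(\hat P)\|_2+\|\hat PL-q_n(\hat P)\|_2 \tag{1}$$
over generators with rates at most $m^3$. This is a semidefinite program of size polynomial in $m$. It follows the spectral matching idea of Crommelin and Vanden-Eijnden (2006), with multiplication by $\hat P$ suppressing the unresolved modes.

## 4 Theoretical justifications

### 4.1 Stability of the logarithm on the cone of generators

**Theorem 1.** *Assume (A1).*

*(i) There is a constant $K=K(d,\kappa)$ with $r(L_0)\le K$.*

*(ii) Let $L\in\mathcal G$ satisfy (A3). If its exit rates are at most $R$, where $R\ge N^2$, then*
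$$\operatorname{err}(L)\le CR\,\delta(L)\qquad\text{whenever }\delta(L)\le cm^{-1/2}.$$
*With no bound on its rates,*
$$\operatorname{err}(L)\le CN^2\delta(L)\qquad\text{whenever }\delta(L)\le c/(mN^2).$$

*(iii) For each $0<\epsilon\le c$ there is a generator $L_\epsilon$, reversible for $\mu$ and with exit rates at most $CN^2$, such that $\operatorname{err}(L_\epsilon)\ge c\epsilon$ and $\delta(L_\epsilon)\le C\epsilon/N^2$. If $x_0\sim\mu$, the laws of the data under $L_\epsilon$ and $L_0$ are within $C\epsilon\sqrt n/N^2$ in total variation.*

All generators sufficiently close to $L_0$ satisfy (A3), by continuity of eigenvalues. Hence (A1) alone gives
$$c\tau\le\limsup_{L\to L_0,\ L\in\mathcal G}\frac{\operatorname{err}(L)}{\delta(L)}\le C\tau .$$

**Theorem 2.** *(i) Every irreducible birth–death generator on $m\ge3$ states has $r(L_0)=3$.*

*(ii) Under (A2), every $L\in\mathcal G$ with $\delta(L)\le cm^{-9}$ satisfies $\operatorname{err}(L)\le Cm^8\delta(L)$.*

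Thus the invariant law and the two slowest relaxation modes determine a birth–death chain among all Markov chains on its state space.

Set $(S,H)=(N^2,N^4)$ under (A1), and $S=H=m^8$ under (A2). The proofs rest on three conditions, which Appendix B.2 derives from either assumption.

**(C1)** $|\lambda_j|\asymp(j-1)^{2/d}$ for all $j$, and $\lambda_k-\lambda_{k+1}\ge c$ for some $k\le K$. We write $\Pi=\Pi_k$. Under (A2), $k=K=3$ and $\lambda_1,\dots,\lambda_4$ are at least $c$ apart.

**(C2)** For every $L\in\mathcal G$,
$$\|L-L_0\|_1\le CH\{\|(L-L_0)\Pi\|+\|\Pi(L-L_0)\|\}.$$

**(C3)** $c/m\le P_0(p,q)\le C/m$ for all $p,q$.

Condition (C2) is where positivity enters. The sharp order in Theorem 1 needs a further step, which uses the certificates on both the rows and the columns of $L$.

### 4.2 Posterior contraction

**Theorem 3.** *For every true generator, $\mathcal S_n$ contains that generator with probability at least $1-1/n$. Now assume (A1) or (A2), and (A4). With probability at least $1-2/n$, the following statements hold.*

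*(i) Suppose that $\varepsilon_n\le c/(mS)$ and, under (A1), that prior-almost every $L$ satisfies (A3). Then*
$$\mathbb P\{\operatorname{err}(L)>CS\varepsilon_n\mid x_0,\dots,x_n\}\le1/n.$$

*(ii) If $\varepsilon_n\le c/(mS)$, then $\operatorname{err}(L)\le CS\varepsilon_n$ for every $L\in\mathcal S_n$. Under (A1), this applies to those $L$ that satisfy (A3).*

*(iii) If $\varepsilon_n\le c/(mH)$, then $\operatorname{err}(\hat L)\le CH\varepsilon_n\log n$. Assumption (A3) is not needed.*

Under (A1), the posterior contracts at rate
$$\tau\,m\sqrt{\log n/n}$$
once $n/\log n\ge Cm^{4+4/d}$. This is the usual rate for $m^2$ parameters, multiplied by the stiffness. Theorem 1(iii) shows that a relative error of order $\tau/\sqrt n$ is unavoidable. We do not claim that the remaining powers of $m$, or the exponents under (A2), are optimal.

### 4.3 The exact cost of a long sampling interval

We now fix the chain and let $\Delta\to\infty$. Constants in this subsection depend on $L_0$.

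**Theorem 4.** *Let $L_0$ be irreducible, with $m\ge3$ distinct real eigenvalues and $Z$ vanishing off-diagonal entries. Then $r=r(L_0)$ satisfies $r\ge\max(3,m-\sqrt Z)$, and the following hold.*

*(i) For large $\Delta$, every $L\in\mathcal G$ with $\delta(L)\le ce^{-|\lambda_r|\Delta}$ satisfies $\|L-L_0\|\le Ce^{|\lambda_r|\Delta}\delta(L)$. Conversely,*
$$\limsup_{L\to L_0,\ L\in\mathcal G}\frac{\|L-L_0\|}{\delta(L)}\ge \frac{c}{\Delta}\,e^{|\lambda_r|\Delta}.$$

*(ii) Let the prior be fixed, with a density on the rates that is bounded below near $L_0$ in $\mathcal G$. If $n\ge e^{2\gamma\Delta}$ with $\gamma>|\lambda_r|$, the posterior is consistent as $\Delta\to\infty$.*

*(iii) If $n\le e^{2\gamma\Delta}$ with $\gamma<|\lambda_r|$ and $x_0\sim\mu$, there is a fixed generator $L_1\ne L_0$ such that the total variation distance between the laws of the data under $L_1$ and $L_0$ tends to zero.*

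When all rates are positive, $r=m$, and the factor $e^{|\lambda_m|\Delta}$ in the limit theorem of Tang et al. (2025) has the correct exponent. For a birth–death chain the correct exponent is $|\lambda_3|$, whatever the number of states.

## 5 Applications

### 5.1 Metastable diffusion process

Consider the Smoluchowski equation $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t$ on the torus, with $U$ smooth. Its finite-volume discretization has rates $N^2\exp\{U(p)-U((p+q)/2)\}$ between neighbors. This is (A1) with $w=a_i=e^{-U}$. The potential may have many wells, although the constants depend on it.

Take $d=2$ and a prior (A4) conditioned on real spectrum. The relative error is then $O(m^2\sqrt{\log n/n})$ once $n/\log n\ge Cm^6$, even though the smallest eigenvalue of $P_0$ is at most $e^{-cm}$. On an interval with reflecting ends, the same discretization satisfies (A2) for every bounded $U$.

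### 5.2 A sparse generator that remains hard

Sparsity and reversibility alone do not give polynomial recovery. Attach to a chain satisfying (A1) an independent two-state switch that flips at rate $\theta$. The choices $\theta=N^2$ and $\theta=2N^2$ give reversible generators of bounded degree, at a relative distance bounded away from zero. Their transition matrices differ by at most $e^{-2N^2}$, because the switch enters only through $e^{-2\theta}$. Here the slow modes contain no information about the switch.

## 6 Conclusions

For the lattice and birth–death generators studied here, the vanishing rates and the sign constraint together replace the eigenmodes lost between observations. The statistician does not need to know where the zeros are.

Several questions remain. We do not know whether (A3) can be removed from Theorem 1(ii), or whether smoothness can be dropped when $d\ge2$. Our results concern the exact posterior and say nothing about the mixing of a particular sampler. They also assume that the data come from a CTMC, which holds only approximately for a binned diffusion.

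## Appendix A. Pseudo-code for the Convex Estimator

1. Count the observed transitions and form $\hat P$.
2. Set $\varepsilon_n=m\sqrt{\log n/n}$ and evaluate $q_n(\hat P)$ by Horner's rule.
3. Minimize (1) subject to $0\le L(p,q)\le m^3$ for $p\ne q$ and $L\mathbf 1=0$.

## Appendix B. Technical Proofs

Throughout, $D=L-L_0$, $P=e^{\Delta L}$ and $\delta=\delta(L)$. When $\mu_p\asymp1/m$ we repeatedly use
$$\|D\|_1\asymp\sum_{p\ne q}\mu_p|D(p,q)|,\qquad \|D\|\asymp\|D\|_2\le m\|D\|_1,\qquad\|f\|_\infty\le C\sqrt m\,\|f\|.$$

We also use the following consequence of the Bauer–Fike theorem. Let $A_0$ be real and self-adjoint, and let $A$ be real with $\|A-A_0\|\le\eta$. Every eigenvalue of $A$ is within $\eta$ of an eigenvalue of $A_0$. If a simple eigenvalue of $A_0$ is more than $2\eta$ from all the others, then exactly one eigenvalue of $A$ lies within $\eta$ of it. That eigenvalue is simple and, by conjugation symmetry, real.

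### B.1 Supporting Lemmas

**Lemma 1.** *Let $\Delta=1$, let $L_0$ be reversible and satisfy (C1), and let $\delta\le c$. Suppose either that all eigenvalues of $L$ have imaginary part in $(-\pi,\pi)$, or that $e^{\lambda_1},\dots,e^{\lambda_k}$ are more than $2\delta$ apart. Then there are matrices $E_0,E_1$ of norm at most $C\delta$ such that*
$$D\Pi=E_1-LE_0,\qquad\Pi D=E_1-E_0L. \tag{2}$$

*Proof.* Let $\mathcal C$ be the circle with diameter $[(e^{\lambda_k}+e^{\lambda_{k+1}})/2,\,2]$. It is at distance at least $c$ from the origin and from the spectrum of $P_0$. Define
$$\Pi'=\frac1{2\pi i}\oint_{\mathcal C}(z-P)^{-1}dz,\qquad A'=\frac1{2\pi i}\oint_{\mathcal C}\log z\,(z-P)^{-1}dz.$$
With $P_0$ in place of $P$, these integrals equal $\Pi$ and $L_0\Pi$. By the resolvent identity, $E_0=\Pi'-\Pi$ and $E_1=A'-L_0\Pi$ have norm at most $C\delta$.

We claim that every eigenvalue $\lambda$ of $L$ with $e^\lambda$ inside $\mathcal C$ has $|\operatorname{Im}\lambda|<\pi$. Under the first hypothesis this is immediate. Under the second, $e^\lambda$ is a simple real eigenvalue of $P$. If $\lambda$ were not real, then $\lambda$ and $\bar\lambda$ would both map to it, contradicting simplicity.

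Hence $\log e^z=z$ near each such $\lambda$. The composition rule for the holomorphic functional calculus gives $A'=L\Pi'=\Pi'L$. Substitution yields (2). ∎

The next lemma combines the method of types with the standard prior-mass argument (see Ghosal and van der Vaart, 2007). Let
$$\mathcal U=\{L\in\mathcal G:\ 0\le D(p,q)\le1/(nm\Delta)\text{ for all }p\ne q\}.$$

**Lemma 2.** *For any true generator, with probability at least $1-1/n$,*
$$\ell(\hat P)-\ell(P_0)\le(m^2+1)\log(n+1). \tag{3}$$
*Suppose also that (C3) holds, that $\varepsilon_n\le c/m$, and that $\mathcal U$ has prior mass at least $\exp(-Cm^2\log n)$. Then, with probability at least $1-2/n$, the bound $\|P-P_0\|_F\le C\varepsilon_n$ holds for $P=\hat P$, for all $L\in\mathcal S_n$, and on a set of posterior mass at least $1-1/n$.*

*Proof.* Given $x_0$, the expectation of $\exp\{\ell(\hat P)-\ell(P_0)\}$ is at most the sum of $\exp\ell(\hat P)$ over all paths. Paths with the same transition counts share the same $\hat P$, and their terms are their probabilities under this $\hat P$. Each such group therefore contributes at most one. There are at most $(n+1)^{m^2}$ groups, so Markov's inequality gives (3).

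Let $n_p$ count the transitions that start at $p$. By (C3), $n_p$ stochastically dominates a $\mathrm{Binomial}(n-1,c/m)$ variable. Chernoff's bound gives $\min_pn_p\ge cn/m$ with probability at least $1-1/n$. We work on this event and on (3).

For $L\in\mathcal U$ we have $L+I/(n\Delta)\ge L_0$ entrywise. The exponential is entrywise monotone on matrices with non-negative off-diagonal entries, so $P\ge e^{-1/n}P_0$ and $\ell(P)\ge\ell(P_0)-1$. By Bayes' formula, the set where $\ell(P)\le\ell(P_0)-T$ has posterior mass at most $\exp(1-T+Cm^2\log n)$. This is at most $1/n$ for $T=C'm^2\log n$.

It remains to consider a stochastic matrix $P$ with
$$\ell(\hat P)-\ell(P)=\sum_pn_p\,\mathrm{KL}\{\hat P(p,\cdot)\,\|\,P(p,\cdot)\}\le Cm^2\log n.$$
The matrix $P_0$ satisfies the same bound. Kullback–Leibler divergence dominates squared Hellinger distance, so the triangle inequality gives
$$\eta^2:=\sum_{p,q}\big(\sqrt{P(p,q)}-\sqrt{P_0(p,q)}\big)^2\le Cm\varepsilon_n^2 .$$
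For $s,t\ge0$ we have $|s-t|\le2\sqrt t\,|\sqrt s-\sqrt t|+(\sqrt s-\sqrt t)^2$. With (C3), this gives $\|P-P_0\|_F\le C\eta/\sqrt m+\eta^2\le C\varepsilon_n$. ∎

**Lemma 3.** *Under (A1) or (A2), and (A4), the prior mass of $\mathcal U$ is at least $\exp(-Cm^2\log n)$ for $n\ge m$.*

*Proof.* Put $\eta=1/(nm)$, take the $\phi_j$ orthonormal, and define
$$L_1=L_0+c_1m\eta\,(\mathbf 1\mu^\top-I)-\frac{c_2\eta}{m}\sum_{j\ge2}j\,\phi_j\psi_j^\top .$$
The last sum has norm at most $m$, so its entries are at most $Cm$ in modulus. Choose $c_1$ small, and then $c_2$ small. The off-diagonal entries of $L_1-L_0$ then lie in $[c\eta,3\eta/4]$. Moreover, $L_1$ is self-adjoint, with eigenvalues at least $c_2\eta/m$ apart.

If $c_3$ is small, every generator whose rates are within $c_3\eta/m^2$ of those of $L_1$ lies in $\mathcal U$ and is within $c_2\eta/(3m)$ of $L_1$ in norm. It therefore has real spectrum. This box has prior mass at least $(c_3\eta\,m^{-2-B})^{m^2}$, and conditioning on real spectrum can only increase that mass. ∎

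The next two lemmas assume (A1). Let $|q-p|$ be the $\ell^\infty$ distance on the torus, and let $\mathcal N(p)=\{p\}\cup\{p\pm he_i\}$. Define $\nabla_if=\{f(\cdot+he_i)-f\}/h$ and
$$\|f\|_{C^s}=\max_{|\alpha|\le s}\|\nabla^\alpha f\|_\infty,\qquad\|f\|_{H^s}=\sum_{|\alpha|\le s}\|\nabla^\alpha f\|.$$
Let $t_1,\dots,t_{7^d}$ be the sine and cosine basis of the real trigonometric polynomials with frequencies in $\{-3,\dots,3\}^d$. Let $\Pi^\Gamma$ be the spectral projection of $L_0$ onto $[-\Gamma,0]$, and put $g_l=\Pi^\Gamma t_l$. Constants in Lemmas 4 and 5 do not depend on $\Gamma$.

**Lemma 4.** *For $\Gamma\ge1$ and every $l$, $\|t_l-g_l\|_{C^7}\le C/\Gamma$.*

*Proof.* We have $wL_0f=-\sum_i\nabla_i^\dagger(\tilde a_i\nabla_if)$, where $\tilde a_i=a_i(\cdot+he_i/2)$ and $\dagger$ denotes the adjoint for the uniform measure. For $|\alpha|=s\ge1$, apply $\nabla^\alpha$ to this identity and pair it with $\nabla^\alpha f$. On the left, move one difference from $wL_0f$ to the other factor. On the right, the discrete Leibniz rule writes $\nabla^\alpha(\tilde a_i\nabla_if)$ as $\tilde a_i(\cdot+h\alpha)\nabla_i\nabla^\alpha f$ plus terms of norm at most $C\|f\|_{H^s}$. Ellipticity then gives
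$$\|f\|_{H^{s+1}}\le C(\|L_0f\|_{H^{s-1}}+\|f\|_{H^s}),\qquad 1\le s\le 2d+7 .$$
Pairing the identity with $f$ gives $\|f\|_{H^1}\le C(\|L_0f\|+\|f\|)$. Put $j=d+4$. By iteration and the spectral theorem,
$$\|f\|_{H^{2j}}\le C\sum_{i\le j}\|L_0^if\|\le C\|(I-L_0)^jf\|.$$

Since $|e^{2\pi i\xi h}-1|/h\asymp|\xi|$ for $|\xi|\le N/2$, and $2j>7+d/2$, Fourier expansion and Cauchy–Schwarz give $\|f\|_{C^7}\le C\|f\|_{H^{2j}}$. Therefore
$$\|t_l-g_l\|_{C^7}\le C\|(I-\Pi^\Gamma)(I-L_0)^jt_l\|\le\frac C\Gamma\|(I-L_0)^{j+1}t_l\|\le\frac C\Gamma .$$
The last step uses the Leibniz rule and the derivative bounds in (A1). ∎

**Lemma 5.** *There is a constant $\Gamma_0$ such that the following hold for $\Gamma\ge\Gamma_0$.*

*(a) For each function $f$ and each state $p$, there is a function $Q_pf=\sum_l\beta_lg_l$, with $|\beta_l|\le C\|f\|_{C^4}$, such that*
$$Q_pf=f\ \text{ on }\mathcal N(p),\qquad|f(q)-Q_pf(q)|\le C\|f\|_{C^4}|q-p|^4\ \text{ for all }q .$$

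*(b) There are functions $b_l$, with $\|b_l\|_{C^4}\le C$, such that for each $p$ the function $f_p=\sum_lb_l(p)g_l$ satisfies*
$$f_p=0\ \text{ on }\mathcal N(p),\qquad f_p(q)\ge|q-p|^4\ \text{ for }q\notin\mathcal N(p).$$

*Proof.* Define the discrete jet
$$J_pf=\big(\nabla^\alpha f(p-h\lfloor\alpha/2\rfloor)\big)_{|\alpha|\le3},$$
with the floor taken coordinatewise. Suppose that $J_pf=0$. The components $\alpha=0,e_i,2e_i$ show that $f$ vanishes on $\mathcal N(p)$. Also, each $\nabla^\alpha f$ with $|\alpha|\le3$ vanishes at some point within distance $h$ of $p$. Sum differences along lattice paths inside the ball of radius $\rho\ge h$ about $p$. This gives
$$\max_{\rm ball}|\nabla^\alpha f|\le2d\rho\max_i\max_{\rm ball}|\nabla_i\nabla^\alpha f|.$$
Four applications yield
$$J_pf=0\quad\Longrightarrow\quad|f(q)|\le(2d)^4\|f\|_{C^4}|q-p|^4. \tag{4}$$

For $|\alpha|\le3$, let $T_\alpha(z)=\prod_i\{\sin(2\pi z_i)/2\pi\}^{\alpha_i}$. The matrix $(\partial^{\alpha'}T_\alpha(0))_{\alpha',\alpha}$ is triangular when the indices are ordered by degree, and its diagonal entries are $\alpha!$. Let $M(p)$ be the matrix with columns $J_p\Pi^\Gamma[T_\alpha(\cdot-p)]$. By Lemma 4, $M(p)$ differs from that triangular matrix by $O(h+1/\Gamma)$. It therefore has a uniformly bounded inverse when $N$ and $\Gamma$ are large. Put
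$$Q_pf=\sum_\alpha\{M(p)^{-1}J_pf\}_\alpha\,\Pi^\Gamma[T_\alpha(\cdot-p)].$$
Then $J_p(f-Q_pf)=0$ and $\|f-Q_pf\|_{C^4}\le C\|f\|_{C^4}$. Part (a) follows from (4).

For (b), let $\sigma(z)=\sum_i\sin^2(\pi z_i)$ and $\sigma_1=\sin^2(\pi h)$, and put
$$F_p(q)=\sigma(q-p)\{\sigma(q-p)-\sigma_1\}.$$
This function vanishes on $\mathcal N(p)$. Elsewhere $\sigma(q-p)\ge2\sigma_1$, provided $N\ge4$, and $\sigma(q-p)\ge4|q-p|^2$. Hence $F_p(q)\ge8|q-p|^4$ off $\mathcal N(p)$. Define
$$f_p=\Pi^\Gamma F_p+Q_p(F_p-\Pi^\Gamma F_p).$$
By (a) and Lemma 4, $F_p-f_p$ vanishes on $\mathcal N(p)$ and is at most $C\Gamma^{-1}|q-p|^4$ in modulus. For large $\Gamma_0$, the function $f_p$ therefore has the stated sign properties.

It remains to bound the coefficients of $f_p$ as functions of $p$. Each of $F_p$ and $T_\alpha(\cdot-p)$ is a combination of the $t_l$, with coefficients that are uniformly bounded trigonometric polynomials in $p$ of bounded degree. Since $\|g_l\|_{C^7}\le C$, the entries of $M(p)$ and of $J_p(F_p-\Pi^\Gamma F_p)$ are bounded in $C^4$ as functions of $p$. The same holds for $M(p)^{-1}$, by repeated use of
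$$\nabla_i(M^{-1})=-M^{-1}(\cdot+he_i)\,(\nabla_iM)\,M^{-1}.$$
Each $b_l$ is a sum of a bounded number of products of these functions, so $\|b_l\|_{C^4}\le C$. ∎

Now let $L_0$ be any irreducible birth–death generator on $m\ge3$ states, with conductances $a_p$. Its eigenvalues are simple. Let $X,Y$ be the right eigenvectors for $\lambda_2,\lambda_3$, normalized by $X_1=Y_1=1$. For $1\le p<m$, put
$$\xi_p=X_{p+1}-X_p,\qquad\rho_p=(Y_{p+1}-Y_p)/\xi_p,\qquad s_p=\min(p,m-p)/m.$$

**Lemma 6.** *The $\xi_p$ are non-zero and have one sign, and $\rho$ is strictly monotone. Under (A2), the eigenvalues $\lambda_1,\dots,\lambda_4$ are at least $c$ apart, the sequences $X,Y,\rho$ are bounded by $C$, and*
$$|\xi_p|\asymp s_p/m,\qquad|\rho_{p+1}-\rho_p|\ge cm^{-2}.$$

*Proof.* For real $\lambda$, solve
$$\varphi_1=1,\quad u_0=0,\qquad u_p=u_{p-1}+\lambda\mu_p\varphi_p,\qquad\varphi_{p+1}=\varphi_p+u_p/a_p. \tag{5}$$
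Then $\lambda$ is an eigenvalue, with eigenvector $\varphi$, exactly when $u_m=0$. For $\lambda=\lambda_2,\dots,\lambda_m$, the vectors $(u_1,\dots,u_{m-1})$ are all the eigenvectors of the Jacobi problem
$$\frac{u_{p+1}-u_p}{\mu_{p+1}}-\frac{u_p-u_{p-1}}{\mu_p}=\frac{\lambda u_p}{a_p},\qquad u_0=u_m=0 .$$
From now on, let $u$ correspond to $\lambda_2$ and $v$ to $\lambda_3$. We use the oscillation theorem for irreducible tridiagonal matrices with positive off-diagonal entries (Gantmacher and Krein, 2002). It states that the leading eigenvector $u$ has entries of one strict sign, and that the second eigenvector $v$ has non-zero end entries and exactly one sign change. Thus $\xi_p=u_p/a_p$ has one strict sign, and $\rho_p=v_p/u_p$.

The Wronskian $V_p=(u_pv_{p+1}-u_{p+1}v_p)/\mu_{p+1}$ satisfies
$$V_0=V_{m-1}=0,\qquad V_p-V_{p-1}=(\lambda_3-\lambda_2)\frac{u_pv_p}{a_p},\qquad\rho_{p+1}-\rho_p=\frac{\mu_{p+1}V_p}{u_pu_{p+1}} .$$
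Its increments change sign once, and its first and last increments are non-zero. Hence $V_1,\dots,V_{m-2}$ have one strict sign and $|V|$ is unimodal. This proves that $\rho$ is strictly monotone.

Now assume (A2). Comparison with the constant-rate chain by the min–max principle gives $|\lambda_4|\le C$. For $|\lambda|\le C$, each step of (5) and its inverse are linear maps of the form $I+O(1/m)$, with $\lambda$-derivative $O(1/m)$. Consequently,
$$|\varphi_p|+|u_p|\asymp1,\qquad|\varphi_{p+1}-\varphi_p|\le C/m,\qquad|\partial_\lambda\varphi_p|\le C$$
for the solution of (5). In particular $\|\varphi\|\ge c$. For distinct eigenvalues $\lambda,\lambda'$ in this range, with eigenvectors $\varphi,\varphi'$, orthogonality gives
$$c\le\langle\varphi,\varphi-\varphi'\rangle\le C|\lambda-\lambda'|.$$

Since $u_m=v_m=0$, we have $|X_m|,|Y_m|\ge c$. So, for a small constant $c_0$, both $X$ and $Y$ have constant sign and modulus at least $c$ within $c_0m$ sites of either end. Summing (5) from the nearer end gives $|u_p|,|v_p|\le Cs_p$ for all $p$, and $|u_p|,|v_p|\ge cs_p$ when $s_p\le c_0$. Since $X$ is monotone, $|u|$ is unimodal. Hence $|u_p|\asymp s_p$ for all $p$, which bounds $\rho$ and gives $|\xi_p|\asymp s_p/m$.

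Summing the increments of $V$ from the nearer end gives $|V_p|\ge cs_p^3$ near the ends. By unimodality this holds for all $1\le p\le m-2$. Thus $|\rho_{p+1}-\rho_p|\ge cs_p/m\ge cm^{-2}$. ∎

### B.2 Proofs of Conditions (C1)–(C3)

*Proof of Condition (C1).* The Dirichlet form and the norm are comparable to those of the constant-rate chain, whose eigenvalues are explicit. The min–max principle gives $|\lambda_j|\asymp(j-1)^{2/d}$. Under (A2), Lemma 6 supplies the remaining claims.

Under (A1), at most a constant number $K$ of eigenvalues lie in $[-\Gamma_0-1,0]$. So $[\Gamma_0,\Gamma_0+1]$ contains an open interval of length $1/(K+1)$ that is free of eigenvalues of $-L_0$. Take $\Gamma$ in that interval and set $\Pi=\Pi^\Gamma$. This choice is fixed from now on. ∎

*Proof of Condition (C2) under (A1).* Define
$$\omega(p)=\sum_{q\notin\mathcal N(p)}L(p,q)|q-p|^4,\qquad\Omega=\sum_p\mu_p\,\omega(p).$$
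Off $\mathcal N(p)$ we have $D(p,q)=L(p,q)\ge0$. Lemma 5(b) therefore gives $\omega(p)\le(Df_p)(p)$, and so
$$\Omega\le\sum_l\langle b_l,Dg_l\rangle. \tag{6}$$

For a neighbor $q=p\pm he_i$, put
$$G(z)=\tfrac12\sin^2\{\pi(z-p)_i\}\pm\frac{\sigma_1}{2\sin(2\pi h)}\sin\{2\pi(z-p)_i\}.$$
Then $\|G\|_{C^4}\le C$, $G(q)=\sigma_1\ge4h^2$, and $G$ vanishes on the rest of $\mathcal N(p)$. For $z\ne p$ we also have $|G(z)|\le C|z-p|^2\le CN^2|z-p|^4$. By Lemma 5(a), $Q_pG$ has the same values on $\mathcal N(p)$ and obeys the same bound $CN^2|z-p|^4$. Evaluating $(DQ_pG)(p)$ gives
$$4h^2|D(p,q)|\le C\sum_l|(Dg_l)(p)|+CN^2\omega(p).$$
The total rate from $p$ to states outside $\mathcal N(p)$ is at most $N^4\omega(p)$. Averaging over $p$, we obtain
$$\|D\|_1\le CN^2\|D\Pi\|+CN^4\Omega. \tag{7}$$
Finally, (6) gives $\Omega\le C\|D\Pi\|$. ∎

*Proof of Condition (C2) under (A2).* Define $f$ by $f_1=0$ and $f_{p+1}-f_p=\rho_p^2\xi_p$, and put
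$$W(p,q)=(f_p-f_q)(X_p-X_q)-(Y_p-Y_q)^2 .$$
For $p<q$, Lagrange's identity gives
$$W(p,q)=\sum_{p\le i<j<q}\xi_i\xi_j(\rho_i-\rho_j)^2. \tag{8}$$
By Lemma 6, $W$ vanishes when $|p-q|\le1$ and is positive otherwise. In the language of Connelly et al. (2003), $(f,-Y)$ is an expansive infinitesimal motion of the planar chain $(X,Y)$. Under (A2), $f$ is bounded. Moreover, $|\xi_i|\ge cm^{-2}$ and $|\rho_i-\rho_j|\ge cm^{-2}|i-j|$, so
$$W(p,q)\ge cm^{-8}|p-q|^4\qquad\text{for }|p-q|\ge2 .$$

Put $\zeta=\|D\Pi\|+\|\Pi D\|$. Since $D\mathbf 1=0$,
$$\mathcal E(b,g):=\sum_{p,q}\mu_pD(p,q)(b_p-b_q)(g_p-g_q)=\langle\mathbf 1,D(bg)\rangle-\langle b,Dg\rangle-\langle g,Db\rangle .$$
The functions $\mathbf 1,X,Y$ lie in the range of $\Pi$. Hence $|\mathcal E(b,g)|\le C\zeta$ for bounded $b$ and $g\in\{X,Y\}$. It follows that
$$\Omega':=\sum_{|p-q|\ge2}\mu_pL(p,q)|p-q|^4\le Cm^8\{\mathcal E(f,X)-\mathcal E(Y,Y)\}\le Cm^8\zeta .$$

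It remains to bound the tridiagonal entries. Let $\alpha_j=\mu_jD(j,j+1)$ and $\beta_j=\mu_{j+1}D(j+1,j)$, and let $\chi_j$ be the indicator of $\{1,\dots,j\}$. Write $\sum^{(j)}$ for the sum over pairs with $|p-q|\ge2$ and $\chi_j(p)\ne\chi_j(q)$. Expanding $\langle\mathbf 1,D\chi_j\rangle$ and $\mathcal E(\chi_j,X)$ gives
$$|\alpha_j-\beta_j|\le C\zeta+\sum\nolimits^{(j)}\mu_pL(p,q),$$
$$|\alpha_j+\beta_j|\le\frac{C\zeta}{|\xi_j|}+\sum\nolimits^{(j)}\mu_pL(p,q)\frac{|X_p-X_q|}{|\xi_j|}.$$
Since $s_i/s_j\le1+|i-j|$, the last ratio is at most $C|p-q|^2$. Each pair occurs in $|p-q|$ of these sums. Summing over $j$, we find
$$\|D\|_1\le Cm^3\zeta+C\Omega'\le Cm^8\zeta. \qquad∎$$

*Proof of Condition (C3).* We use the following case of the Gaussian bounds of Delmotte (1999). Consider a discrete-time nearest-neighbor walk on $\mathbb Z^d$ whose edge and loop conductances all lie between two positive constants. For $j\ge1$ and $|y-z|_1\le j$, its $j$-step transition probabilities satisfy
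$$cj^{-d/2}e^{-C|y-z|_1^2/j}\le p_j(y,z)\le Cj^{-d/2}e^{-c|y-z|_1^2/j}.$$

Let $\theta=C_1N^2$ with $C_1$ large, and put $A=I+L_0/\theta$. Under (A1), $A$ is the projection of such a walk with periodic coefficients. Under (A2), it is the projection of such a walk on $\mathbb Z$, obtained by repeated reflection, with conductance $a_p=m$ assigned to the edges across the folds.

Summing over preimages gives $A^j(p,q)\le C(j^{-d/2}+N^{-d})$. Keeping one preimage gives $A^j(p,q)\ge cN^{-d}$ for $\theta/2\le j\le2\theta$. Now $P_0=\mathbb E A^J$ with $J\sim\mathrm{Poisson}(\theta)$, and $J$ lies outside $[\theta/2,2\theta]$ with probability at most $2e^{-c\theta}$. Both bounds follow. ∎

### B.3 Proofs of Theorems

*Proof of Theorem 1.* Part (i) follows from (C1) and (C2).

For (ii), assume that $\delta\le cm^{-1/2}$. By (A3) and (C1), Lemma 1 applies. We proceed in three steps.

*Step 1: the columns of $L$ are bounded.* Let $\nu$ be an invariant law of $L$, and put $\varrho=\nu/\mu$. Then $P^*\varrho=\varrho$, so
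$$(I-P_0)(\varrho-\mathbf 1)=(P^*-P_0)\varrho .$$
Since $\varrho-\mathbf 1$ is orthogonal to $\mathbf 1$ and $\lambda_2\le-c$, we get $c\|\varrho-\mathbf 1\|\le\delta(1+\|\varrho-\mathbf 1\|)$. Hence $\|\varrho-\mathbf 1\|_\infty\le C\sqrt m\,\delta\le1/2$, and $\nu_p\asymp1/m$.

The balance equation $\sum_{p\ne q}\nu_pL(p,q)=\nu_q|L(q,q)|$ now gives $\sum_p|L(p,q)|\le CR$. By Schur's test $\|L\|\le CR$, and (2) yields
$$\|D\Pi\|+\|\Pi D\|\le CR\delta. \tag{9}$$

*Step 2: the adjoint of $D$ on smooth functions.* Put
$$\omega^*(q)=\sum_{p\notin\mathcal N(q)}\frac{\mu_p}{\mu_q}L(p,q)|p-q|^4 .$$
This function has $\mu$-mean $\Omega$, and Step 1 bounds it by $CR$. So $\|\omega^*\|\le C\sqrt{R\Omega}$.

Let $\|b\|_{C^4}\le C$. At each state $q$, write $b=Q_qb+(b-Q_qb)$. Lemma 5(a) gives
$$|(D^*b)(q)|\le C\sum_l|(D^*g_l)(q)|+C\omega^*(q).$$
Since $\|D^*g_l\|\le\|\Pi D\|$, inequality (9) implies
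$$\|D^*b\|\le CR\delta+C\sqrt{R\Omega}. \tag{10}$$

*Step 3: conclusion.* By (2) and the self-adjointness of $L_0$,
$$\langle b_l,Dg_l\rangle=\langle b_l,E_1g_l\rangle-\langle L_0b_l,E_0g_l\rangle-\langle D^*b_l,E_0g_l\rangle .$$
We have $\|L_0b_l\|\le C\|b_l\|_{C^2}\le C$. Thus (6) and (10) give
$$\Omega\le C\delta+CR\delta^2+C\delta\sqrt{R\Omega},$$
and hence $\Omega\le C(\delta+R\delta^2)$. Insert this bound and (9) into (7):
$$\|D\|_1\le C\,(RN^2\delta+N^4\delta+RN^4\delta^2).$$
If $\delta\le N^{-2}$, the right side is at most $CRN^2\delta$. If $\delta>N^{-2}$, then directly $\|D\|_1\le CR\le CRN^2\delta$. Dividing by $\|L_0\|_1\asymp N^2$ proves the first inequality in (ii).

For arbitrary $L$ we may take $R=CN^2+m\|D\|_1$. This gives $\|D\|_1\le CN^4\delta+CmN^2\delta\|D\|_1$. The last term can be absorbed when $\delta\le c/(mN^2)$, which proves the second inequality.

For (iii), put $L_\epsilon=L_0+\epsilon h^2L_0^2$. The entries of $L_0^2$ are $O(N^4)$. They are at least $cN^4$ at graph distance two and vanish beyond it. For $\epsilon\le c$, the matrix $L_\epsilon$ is therefore a reversible generator, with exit rates at most $CN^2$ and $\operatorname{err}(L_\epsilon)\ge c\epsilon$. Its eigenvalues are $\lambda_j+\epsilon h^2\lambda_j^2\le\lambda_j/2$. By (C1),
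$$\|e^{L_\epsilon}-P_0\|_F^2\le C\epsilon^2h^4\sum_j\lambda_j^4e^{\lambda_j}\le C\epsilon^2h^4 .$$
Both chains are stationary under $\mu$. Bounding each conditional divergence by the chi-squared divergence, and using (C3), the Kullback–Leibler divergence between the laws of the data is at most
$$n\sum_{p,q}\mu_p\frac{\{e^{L_\epsilon}(p,q)-P_0(p,q)\}^2}{P_0(p,q)}\le Cn\epsilon^2h^4. \tag{11}$$
Pinsker's inequality completes the proof. ∎

*Proof of Theorem 2.* For (i), suppose that $D\Pi_3=0=\Pi_3D$, and follow the proof of (C2) under (A2) with $\zeta=0$. Then
$$\sum_{|p-q|\ge2}\mu_pL(p,q)W(p,q)=0.$$
The positivity in (8) does not require (A2), so $L$ is tridiagonal. The two cut identities then give $\alpha_j-\beta_j=\alpha_j+\beta_j=0$, and so $D=0$. Thus $r\le3$.

The generator $|\lambda_2|(\mathbf 1\mu^\top-I)$ agrees with $L_0$ on both sides of $\Pi_2$. It differs from $L_0$ because $\lambda_3\ne\lambda_2$. Thus $r\ge3$.

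For (ii), the second hypothesis of Lemma 1 holds by (C1). By (C2) and (2),
$$\|D\|_1\le Cm^8(1+\|L\|)\delta\le Cm^8(m^2+m\|D\|_1)\delta .$$
The last term can be absorbed when $\delta\le cm^{-9}$. Dividing by $\|L_0\|_1\asymp m^2$ gives the result. ∎

*Proof of Theorem 3.* The coverage statement is (3). Each hypothesis on $\varepsilon_n$ implies $\varepsilon_n\le c/m$, so Lemmas 2 and 3 apply. Parts (i) and (ii) then follow from Theorems 1(ii) and 2(ii).

For (iii), Lemma 2 gives $\|\hat P-P_0\|\le C\varepsilon_n$. The polynomial $q_n$ is a partial sum of the expansion of $z\log z$ in powers of $1-z$, and its error on $[0,1]$ is at most $1/\lfloor1/\varepsilon_n\rfloor$. Hence $\|q_n(P_0)-L_0P_0\|\le2\varepsilon_n$. Since $\|I-P_0\|\le1$, for $j\le1/\varepsilon_n$ we have
$$\|(I-\hat P)^j-(I-P_0)^j\|\le j(1+C\varepsilon_n)^{j-1}C\varepsilon_n\le C'j\varepsilon_n .$$
So $\|q_n(\hat P)-q_n(P_0)\|\le C\varepsilon_n\log n$, and
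$$\Phi(\hat L)\le\Phi(L_0)\le C(N^2+\log n)\varepsilon_n .$$
Now take $D=\hat L-L_0$. By (C1), $P_0$ has an inverse of norm at most $C$ on the range of $\Pi$. Therefore
$$\|D\Pi\|+\|\Pi D\|\le C(\|DP_0\|+\|P_0D\|)\le C\Phi(L_0)+Cm\varepsilon_n\|D\|_1 .$$
Apply (C2), absorb the last term using $\varepsilon_n\le c/(mH)$, and divide by $\|L_0\|_1\asymp N^2$. ∎

*Proof of Theorem 4.* The argument for $r\ge3$ in Theorem 2 uses only $\lambda_3\ne\lambda_2$. For the other lower bound we use a dimension count, as in Babecki et al. (2023). The span of the matrices $\phi_i\psi_j^\top$ with $i,j>r$ has dimension $(m-r)^2$, and its members have zero row sums. If $(m-r)^2>Z$, some non-zero member $D$ vanishes wherever $L_0$ has an off-diagonal zero. Then $L_0+tD$ is a generator for small $t$, contradicting the definition of $r$.

Since $m$ and $L_0$ are fixed, we may work in the equivalent norm that makes the $\phi_j$ orthonormal. In this norm $L_0$ is self-adjoint.

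*Upper bounds.* Let $\mathcal T$ be the closed cone of matrices with zero row sums that are non-negative at the off-diagonal zeros of $L_0$. It contains $L-L_0$ for every $L\in\mathcal G$. For each $D\in\mathcal T$, the matrix $L_0+tD$ is a generator for small $t>0$. By the definition of $r$ and compactness of the unit sphere,
$$\|D\|\le C(\|D\Pi_r\|+\|\Pi_rD\|)\qquad\text{for all }D\in\mathcal T. \tag{12}$$

Put $\Lambda_j=e^{\lambda_j\Delta}$ and $\eta=\delta/\Lambda_r$, and suppose that $\eta\le1/8$. Let $j\le r$. For large $\Delta$, the disc of radius $\Lambda_j/2$ about $\Lambda_j$ is at distance at least $\Lambda_j/4$ from the other eigenvalues of $P_0$. It therefore contains exactly one eigenvalue $\Lambda_j'$ of $P$, which is real and within $\delta$ of $\Lambda_j$. Integrating the resolvent identity around the disc shows that the corresponding real, rank-one projection $R_j$ is within $C\eta$ of $\phi_j\psi_j^\top$.

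Since $L$ commutes with $R_j$, we have $LR_j=R_jL=\lambda_j'R_j$ for a real number $\lambda_j'$. Necessarily $\lambda_j'=\Delta^{-1}\log\Lambda_j'$, so $|\lambda_j'-\lambda_j|\le C\eta$. Thus (2) holds for $\Pi_r$, with
$$E_0=\sum_{j\le r}R_j-\Pi_r,\qquad E_1=\sum_{j\le r}\lambda_j'R_j-L_0\Pi_r,$$
and both matrices have norm at most $C\eta$. By (12), $\|D\|\le C\eta(1+\|D\|)$. For $\eta\le c$ this proves the first claim in (i).

For (ii), note that (C3) holds for large $\Delta$ because $P_0\to\mathbf 1\mu^\top$. The prior mass of $\mathcal U$ is at least $\{c/(nm\Delta)\}^{m^2}\ge\exp(-Cm^2\log n)$, since $\Delta\le n$ eventually. By Lemma 2, the posterior concentrates on $\delta\le C\varepsilon_n$. Since $\varepsilon_n/\Lambda_r\to0$, consistency follows from (i).

*Lower bounds.* By minimality of $r$, there is $D\ne0$ with $L_0+D\in\mathcal G$ and $D\Pi_{r-1}=0=\Pi_{r-1}D$. For $0<t\le1$, the generator $L^{(t)}=L_0+tD$ has invariant law $\mu$ and agrees with $L_0$ on the range of $\Pi_{r-1}$. It also preserves the kernel of $\Pi_{r-1}$, on which $L_0\le\lambda_r$. Duhamel's formula on this kernel gives
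$$\delta(L^{(t)})\le\Delta\,t\|D\|\exp\{(\lambda_r+t\|D\|)\Delta\}.$$
Letting $t\to0$ proves the second claim in (i).

For (iii), fix $t$ with $|\lambda_r|-t\|D\|>\gamma$, and put $L_1=L^{(t)}$. As in (11), the Kullback–Leibler divergence between the laws of the data is at most $Cn\,\delta(L_1)^2$, which tends to zero. ∎
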